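# A One-Step Lyapunov Proof of the Complexity Bound for Active Manifold Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal algorithms for $L_0$ and $L_p$ regularization models settle on their final support after finitely many iterations. Under five abstract assumptions, Tao and Zhang bounded the number of these iterations by $e_0+\log_{1/q}e_0$, where $e_0$ is the normalized initial merit gap and $q$ is the contraction factor on a fixed support. Their proof divides the iterations into alternating blocks and distinguishes four cases. We give a proof of a few lines: the bound itself, evaluated at the current iterate, drops by at least one at every step. The argument does not need the finite identification assumption. It also sharpens the logarithmic term and clarifies the role of the starting point.

**Keywords:** Active manifold, Finite identification, Iteration complexity, Lyapunov function, Sparse optimization

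**MSC Classification:** 90C26, 90C30, 65K05

## 1 Introduction

This paper concerns the composite program

$$\min_{\mathbf x\in\mathbb R^n} F(\mathbf x):=r(\mathbf x)+\varphi(\mathbf x),\tag{1}$$

in which the loss $\varphi$ is of class $C^1$, the regularizer $r$ is proper and lower semicontinuous, and $F$ is bounded below. Neither term has to be convex. The guiding examples are the sparsity penalties $r(\mathbf x)=\gamma\|\mathbf x\|_0$ and $r(\mathbf x)=\gamma\|\mathbf x\|_p^p$, with $\gamma>0$ and $0<p<1$.

For these penalties, the active manifold consists of the vectors that have the same support as the limit of the iterates. Once the iterates stay on it, the problem is smooth and Newton-type steps become available [1]. Partial smoothness, together with a nondegeneracy condition, explains why many algorithms reach such a manifold in finite time [2, 3]. For convex problems, this time was estimated by Liang et al. [4], Nutini et al. [5] and Sun et al. [6].

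In the nonconvex setting, Lu [7, Theorem 3.4] analyzed iterative hard thresholding with a strongly convex loss. He bounded the number of support changes by showing that each one lowers the objective by a fixed amount. Under a margin condition, he also bounded the time between consecutive changes. Tao and Zhang [8] introduced an algorithm-independent Framework for Analyzing the Complexity of Identification (FACI). Their main result [8, Theorem 2] bounds the identification time by the sum of a linear and a logarithmic term. Finite support identification has since been studied further in [9, 10].

The only proof of this bound known to us is the original one. It cuts the iteration history into maximal blocks of support-changing and support-preserving steps. It then distinguishes four cases, according to how the history begins and ends, and estimates the block lengths by telescoping sums and products. This raises two questions:

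**Q1:** *Does the bound follow from one inequality between consecutive iterates, with no decomposition of the history?*

**Q2:** *Which assumptions does the bound need, and can it be sharpened?*

**Contributions** We answer Q1 by showing that $V(t)=t+\log_{1/q}t$, applied to the normalized merit gap, decreases by at least one per iteration. This proves the theorem with its original constants, without invoking any outside result. For Q2, we show that the finite identification assumption follows from the other four, and that the logarithmic term can be capped by a constant depending only on $q$. We also show that the lower bound on nonzero entries must cover the starting point, as it tacitly does in the proof in [8]. If it does not, one additional iteration suffices and can be necessary.

The distinction between the two kinds of steps is due to [7, 8]. Rescaling a measure of progress so that it drops by one per step is a standard idea of drift analysis; see Lengler [11] and, for the logarithmic rescaling, Doerr et al. [12]. Our contribution is to observe that the sum of the linear and logarithmic scales replaces the entire block analysis of [8].

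**Organization:** Section 2 fixes the notation. Section 3 recalls the framework and proves the complexity bound. Section 4 contains two refinements, neither of which is needed for that proof. Section 5 concludes.

## 2 Preliminaries and Basic Concepts

We write $\|\cdot\|$ for the Euclidean norm, $\partial$ for the limiting subdifferential, and $I(\mathbf x):=\{i\mid x_i\neq0\}$ for the support of $\mathbf x\in\mathbb R^n$. The size of the support is $\|\mathbf x\|_0$. The active manifold at $\overline{\mathbf x}$ is

$$\mathcal M_{\overline{\mathbf x}}:=\{\mathbf x\in\mathbb R^n\mid I(\mathbf x)=I(\overline{\mathbf x})\}.$$

For $c>0$, we set

$$\mathrm{Prox}_{r/c}(\mathbf z):=\arg\min_{\mathbf x}\Big\{r(\mathbf x)+\frac c2\|\mathbf x-\mathbf z\|^2\Big\}.$$

For the $L_p$ penalty, every nonzero entry of a proximal point has modulus at least $(2\gamma(1-p)/c)^{1/(2-p)}$. The same formula with $p=0$ holds for the $L_0$ penalty [7, 13]. This fact motivates assumption (A-iii) below.

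## 3 A Lyapunov Analysis of the Complexity for Identification

Suppose that Algorithm $\mathcal A$, applied to (1), produces iterates $\mathbf x^{k+1}\in\mathrm{Prox}_{r/c}(\mathbf z^k)$ for some vectors $\mathbf z^k$. Let $\psi$ be a proper lower semicontinuous merit function, finite at $\mathbf x^0$, and write $\psi^k:=\psi(\mathbf x^k)$.

**The FACI assumptions [8]**

- **(A-i)** (Convergence) The iterates tend to a point $\mathbf x^\infty$ with $0\in\partial\psi(\mathbf x^\infty)$. We put $\psi^\infty:=\psi(\mathbf x^\infty)$ and $\mathcal M_\infty:=\mathcal M_{\mathbf x^\infty}$.
- **(A-ii)** (Descent) For some $c_1>0$ and all $k\ge0$, we have $\psi^{k+1}\le\psi^k-c_1\|\mathbf x^{k+1}-\mathbf x^k\|^2$.
- **(A-iii)** (Lower bound) For some $\nu>0$, every iterate satisfies $|x_i^k|\ge\nu$ for all $i\in I(\mathbf x^k)$.
- **(A-iv)** (Linear rate on a fixed support) For some $q\in(0,1)$, we have $\psi^{k+1}-\psi^\infty\le q(\psi^k-\psi^\infty)$ whenever $I(\mathbf x^{k+1})=I(\mathbf x^k)$.
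- **(A-v)** (Finite identification) All but finitely many iterates lie in $\mathcal M_\infty$.

In [8], (A-iii) is displayed for the proximal outputs, and the proof applies it to $\mathbf x^0$ as well; see the last line of equation (8) there. We therefore include $k=0$. This is automatic if $\mathbf x^0$ is zero or is a proximal output, and it can always be arranged by decreasing $\nu$. Section 4.2 treats the case in which $\nu$ does not cover $\mathbf x^0$.

The index to be bounded is

$$J:=\inf\{k\ge0\mid \psi^k-\psi^\infty<c_1\nu^2\}.\tag{2}$$

Definition (3) of [8] adds the condition $\psi^{J-1}-\psi^\infty\ge c_1\nu^2$. It thus presupposes $J\ge1$, and in that case it agrees with (2).

**Theorem 1** (Tao and Zhang [8, Theorem 2]) *Let (A-i)–(A-iv) hold. Then $J$ is finite and $\mathbf x^k\in\mathcal M_\infty$ for all $k\ge J$. Moreover, unless $J=0$,*

$$J\le J^\diamond:=\frac{\psi^0-\psi^\infty}{c_1\nu^2}+\log_{1/q}\frac{\psi^0-\psi^\infty}{c_1\nu^2}.$$

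*Proof* Put $e_k:=(\psi^k-\psi^\infty)/(c_1\nu^2)$. This sequence is nonincreasing by (A-ii). It is therefore nonnegative, since lower semicontinuity gives $\psi^\infty\le\liminf_k\psi^k$. By (A-iii), a change of support moves some coordinate by at least $\nu$. Hence (A-ii) and (A-iv) give

$$e_{k+1}\le\begin{cases}e_k-1&\text{if } I(\mathbf x^{k+1})\ne I(\mathbf x^k),\\ q\,e_k&\text{if } I(\mathbf x^{k+1})= I(\mathbf x^k).\end{cases}\tag{3}$$

Let $V(t):=t+\log_{1/q}t$ for $t>0$. Both terms of $V$ are increasing in $t$, and by (3) each step lowers one of them by at least one. Thus

$$V(e_{k+1})\le V(e_k)-1\qquad\text{whenever } e_{k+1}>0.\tag{4}$$

For $0\le k<J$ we have $e_k\ge1$, so

$$1=V(1)\le V(e_k)\le V(e_0)-k=J^\diamond-k.\tag{5}$$

Consequently $J$ is finite, and if $J\ge1$, the choice $k=J-1$ gives $J\le J^\diamond$.

For $k\ge J$ we have $e_k<1$, so a change of support would force $e_{k+1}<0$ in (3). The support is therefore constant from $J$ on. By (A-iii), the limit $\mathbf x^\infty$ has this same support. □

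**Remark 1** Assumption (A-v) is not used; it is part of the conclusion. The theorem also bounds the smallest index from which all iterates lie in $\mathcal M_\infty$, because that index is at most $J$.

**Remark 2** The identity $\psi^k=\psi(\mathbf x^k)$ serves only to ensure $\psi^k\ge\psi^\infty$. The proof is therefore valid for any real numbers $\psi^k\ge\psi^\infty$ satisfying (A-ii) and (A-iv). This allows merit functions that depend on multipliers or earlier iterates, such as those proposed in [8, Section 5] for ADMM and the accelerated gradient method. Verifying the assumptions for a particular algorithm is a separate matter, which we do not revisit.

## 4 Refinements of the Complexity Bound

We keep the notation $e_k$ and $V$, and define

$$T:=\frac1{1-q},\qquad W(t):=t+\log_{1/q}\min\{t,T\}\quad(t>0).$$

Note that $W\le V$ and $W(1)=1$.

### 4.1 Capping the Logarithmic Term

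While the gap is large, a contraction already lowers the linear term by one, so the logarithm is needed only for small gaps. Adapting the scale to the guaranteed progress in this way follows the idea of the variable drift theorem [11, Theorem 3].

**Proposition 2** *Let (A-i)–(A-iv) hold and let $J\ge1$. Then*

$$J\le W(e_0)\le\frac{\psi^0-\psi^\infty}{c_1\nu^2}+\log_{1/q}\frac1{1-q}.$$

*Proof* Both terms of $W$ are nondecreasing. Consider a step with $e_{k+1}>0$. If the support changes, the first term drops by at least one. Otherwise $e_{k+1}\le qe_k$. In that case, the first term drops by at least $(1-q)e_k\ge1$ if $e_k\ge T$, and the second drops by at least one if $e_k<T$. Hence (4) holds with $W$ in place of $V$. As in (5), we obtain $1\le W(e_{J-1})\le W(e_0)-(J-1)$. □

### 4.2 Arbitrary Starting Points

**Corollary 3** *Let (A-i), (A-ii) and (A-iv) hold, and let (A-iii) hold only for $k\ge1$. Then $\mathbf x^k\in\mathcal M_\infty$ for all $k\ge\max\{J,1\}$. If $J\ge1$, then*

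$$J\le W(e_0)+1\le J^\diamond+1.$$

*If moreover $e_0\ge 1/(q(1-q))$, then $J\le J^\diamond$.*

*Proof* Apply Theorem 1 and Proposition 2 to the sequence starting at $\mathbf x^1$, whose index (2) equals $\max\{J,1\}-1$. This gives the first assertion, and it gives $J-1\le W(e_1)\le W(e_0)$ when $J\ge2$. When $J=1$, the inequality $J-1\le W(e_0)$ holds because $e_0\ge1$. Finally, $e_0\ge T/q$ implies $J^\diamond-W(e_0)=\log_{1/q}(e_0/T)\ge1$. □

The additional iteration cannot be removed in general.

**Example 1** Take $n=1$, $r(x)=\frac12\|x\|_0$, $\varphi(x)=\frac32(x-1)^2$ and $\psi=F$, with $c=c_1=\nu=1$ and $q=\frac12$. Every nonzero proximal point of $r$ has modulus at least $1$, and $\mathrm{Prox}_r(1)=\{0,1\}$. Thus the sequence

$$x^0=0.1,\qquad x^1=0,\qquad x^k=1\quad(k\ge2)$$

is admissible with $z^k=1$, and (A-iii) holds for $k\ge1$. The limit $x^\infty=1$ is the global minimizer of $F$, and (A-i) and (A-v) hold. The gaps are

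$$e_0=1.215,\qquad e_1=1,\qquad e_k=0\quad(k\ge2).$$

For the first two steps, (A-ii) reads $0.215\ge0.01$ and $1\ge1$. Both steps change the support, and all later steps satisfy (A-ii) and (A-iv) trivially. The iterates stay in $\mathcal M_\infty$ only from the index $J=2$ on, whereas

$$J^\diamond=1.215+\log_2 1.215<1.215+0.5<2.$$

## 5 Conclusion

The identification bound of Tao and Zhang follows from the one-step inequality (4). A support change lowers the linear term of the bound, and a step on a fixed support lowers the logarithmic term. Since the order of the steps is irrelevant, no block decomposition is needed. The same argument yields finite identification as a conclusion, caps the logarithmic term, and covers arbitrary starting points at the cost of at most one iteration.

## References

[1] Bareilles, G., Iutzeler, F., Malick, J.: Newton acceleration on manifolds identified by proximal gradient methods. Math. Program. **200**, 37–70 (2023)

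[2] Lewis, A.S.: Active sets, nonsmoothness, and sensitivity. SIAM J. Optim. **13**(3), 702–725 (2002)

[3] Hare, W., Lewis, A.S.: Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. **11**, 251–266 (2004)

[4] Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward–backward-type methods. SIAM J. Optim. **27**(1), 408–437 (2017)

[5] Nutini, J., Schmidt, M., Hare, W.: "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? Optim. Lett. **13**, 645–655 (2019)

[6] Sun, Y., Jeong, H., Nutini, J., Schmidt, M.: Are we there yet? Manifold identification of gradient-related proximal methods. In: Proceedings of AISTATS, PMLR **89**, 1110–1119 (2019)

[7] Lu, Z.: Iterative hard thresholding methods for $l_0$ regularized convex cone programming. Math. Program. **147**, 125–154 (2014). Theorem numbering follows arXiv:1211.0056

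[8] Tao, M., Zhang, X.-P.: A complexity analysis framework for active manifold identification with applications to $L_0$ and $L_p$ regularization models. Preprint, Optimization Online (2025). https://optimization-online.org/wp-content/uploads/2025/10/PSindex.pdf

[9] Brito, J.M.M., Lara, F., Yuan, Y.: A proximal gradient method for nonconvex nonsmooth optimization with applications. arXiv:2610.32750 (2026)

[10] Xia, Z., Tao, M., Yin, G.: KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940 (2026)

[11] Lengler, J.: Drift analysis. arXiv:1712.00964 (2017)

[12] Doerr, B., Johannsen, D., Winzen, C.: Multiplicative drift analysis. Algorithmica **64**, 673–697 (2012)

[13] Marjanovic, G., Solo, V.: On $l_q$ optimization and matrix completion. IEEE Trans. Signal Process. **60**(11), 5714–5724 (2012)
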